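# Spectral embedding of multiplex Poisson processes on an unknown network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiplex inhomogeneous Poisson process dot product graph, every pair of nodes interacts in every layer, at a rate equal to the inner product of a moving and a static latent position. Real interactions are confined to a network that is sparse and unobserved. We therefore multiply each intensity by its own unknown weight, which may be zero. The weights are deterministic or independent, and their means may have full rank and depend on the positions. We assume a fixed dimension, bounded Hölder trajectories that each span the latent space, inner products bounded away from zero, mean weights at most a constant times their average, and degree and connectivity conditions. Under these assumptions, a polynomial-time spectral procedure recovers the positions up to node-wise scale and one linear map. For bounded weights it needs only order $\log N$ events per node and layer. The static directions are estimated at the minimax two-to-infinity rate for a known network, and at polylogarithmic degree they satisfy a central limit theorem that is efficient for the binned data. If the network is unweighted, the scales are also recovered, at a minimax rate governed by the number of repeated events.

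## 1 Introduction

Time-stamped interactions of several types, such as flights or messages, can be viewed as point processes on the edges of a multiplex network. Corneck, Cohen and Sanna Passino (2026) model them by the multiplex inhomogeneous Poisson process dot product graph (MIPP-DPG). In it, node $i$ contacts node $j$ in layer $\ell$ at rate $X_i(t)^\top Y_{\ell j}>0$. They estimate the positions by applying doubly unfolded adjacency spectral embedding (DUASE) to binned counts.

That model treats every pair as an edge. Most pairs of airports, however, have no route, and the traffic on existing routes has causes that a few coordinates do not capture. The first open question of Corneck et al. is whether spectral methods can infer both the positions and the network when the latter is unknown. We answer it for the model

$$\lambda_{\ell ij}(t)=w_{\ell ij}\,X_i(t)^\top Y_{\ell j},\tag{1}$$

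where the $N^2L$ weights $w_{\ell ij}\ge0$ are unknown.

The intensity matrix can now have full rank. The weights can be chosen to give the aggregated counts any prescribed means, so those counts alone say nothing about the positions. In the sparse regime the weights far outnumber the events, and a typical observed edge carries one event.

Our results require that every trajectory spans the latent space, and that the weights are independent, have comparable degrees and connect the sources. The precise conditions are Assumptions 1 and 2. Let $D$ be the order of the number of events received by a node in one layer.

1. The directions of the static positions are recovered in polynomial time with uniform error $O(\sqrt{\log N/D})$. No estimator does better, even if given the network. For bounded weights the result holds once $D\ge C\log N$. The trajectories and weights are also estimated (Theorems 1 and 4).
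2. At polylogarithmic degree, one further step gives asymptotically normal directions. Their covariance is the information bound for binned data with known trajectories and unknown weights (Theorem 2).
3. If the network is unweighted, with order $\rho$ expected events per edge, the lengths can be recovered too. The minimax error for the full static positions is of order $\sqrt{\log N/(D\min\{\rho,1\})}$, capped at one (Theorems 3 and 4).

The starting observation is that a DUASE of larger dimension contains the true directions as an approximate linear image, whatever the rank of the weights. The event times determine which linear image is correct.

Section 2 defines the model and the procedure, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the appendices.

### 1.1 Background and related literature

Spectral theory for dynamic and multiplex dot product graphs (Jones and Rubin-Delanchy, 2021; Baum et al., 2024; Corneck et al., 2026) uses a mean matrix of low rank. Intensity profile projection (Modell et al., 2023) embeds the intensities themselves, so under (1) its target depends on the weights. Zero-inflated models allow an unknown edge set for static counts, with a structured model for the zeros (Casiraghi and Andres, 2024). The continuous-time distance model of Jian et al. (2026) allows one activity parameter per node. Completion under irregular sampling (Chen et al., 2024; Zheng and Tang, 2024) assumes that the pattern is known and that the observed entries are not rescaled. We know of no earlier consistency result for (1).

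Several ingredients come from elsewhere. Conditioning on totals to remove Poisson fixed effects is classical (Hausman et al., 1984). Factorisation with one unknown scale per observation is the projective reconstruction problem of computer vision (Sturm and Triggs, 1996). Searching a leading singular subspace is familiar from approximation algorithms (Frieze and Kannan, 1999; Kolla, 2011). We also use the spherical score (Gneiting and Raftery, 2007), fresh samples at each iteration (Jain et al., 2013), and one-step correction of an embedding (Xie and Xu, 2023). The estimator of lengths combines an identity of Plackett (1953) with a balance iteration like that of Negahban et al. (2017).

### 1.2 Notation

We write $[N]=\{1,\dots,N\}$. The Euclidean and Frobenius norms are $|\cdot|$, and the spectral norm is $\|\cdot\|$. The pseudoinverse and condition number of $G$ are $G^+$ and $\kappa(G)$. Put $u(x)=x/|x|$, with $u(0)$ an arbitrary unit element. Let $\mathcal G(C)$ be the set of $M\times d$ matrices of unit Frobenius norm, rank $d$ and condition number at most $C$.

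Constants $c,C>0$ depend only on the fixed quantities $d,K,\beta,M$ introduced below. *With high probability* means with probability at least $1-N^{-10}$.

## 2 Poisson process dot product graphs on an unknown network

### 2.1 Defining the model

Call $i\in[N]$ a *source* and $a=(\ell,j)$ a *destination*. There are $n=NL$ destinations. Given the weights, the processes $N_{ia}$ are independent Poisson processes on $[0,1]$ with intensities $w_{ia}X_i(t)^\top Y_a$. The positions in $\mathbb R^d$ are deterministic, and we normalise $|Y_a|=1$. Only the events are observed.

Two scale parameters describe the network. The number $\rho$ bounds the weights, and $\rho p$ bounds their means, where $0<p\le1$. Set

$$\bar\rho=\min\{\rho,1\},\qquad D=\rho pN,\qquad k=\bar\rho pN .$$

For example, if edges have probability $p$ and weight $\rho$, a destination receives order $D$ events from order $k$ distinct sources.

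Divide $[0,1]$ into a fixed number $M$ of equal bins. Let $Z_{ia}\in\mathbb N^M$ hold the bin counts of $N_{ia}$, and let $z_{ia}$ be their sum. Let the rows of $G_i\in\mathbb R^{M\times d}$ be the integrals of $X_i^\top$ over the bins. Then

$$\mathbb E(Z_{ia}\mid w)=w_{ia}\mu_{ia},\qquad \mu_{ia}=G_iY_a .$$

For each $B\in\mathrm{GL}(d)$, the following parameters give the same intensities:

$$Y_a^B=u(BY_a),\qquad X_i^B=\frac{B^{-\top}X_i}{|G_iB^{-1}|},\qquad w^B_{ia}=w_{ia}\,|G_iB^{-1}|\,|BY_a| .$$

The aim is to estimate one such triple.

A $d$-dimensional embedding does not achieve this. Take two copies of a set of positions, with weight $1$ within copies and $b>0$ between them. If one copy has singular values $s_1>\dots>s_d$, the unfolded mean has singular values $(1\pm b)s_j$. For small $b$, a leading singular vector takes opposite values at identical positions.

### 2.2 A spectral estimation procedure

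A *configuration* $\theta$ assigns a unit-norm $M\times d$ matrix $\theta_i$ of rank $d$ to each source, and a unit vector $\theta_a\in\mathbb R^d$ to each destination. The true configurations are $\theta^B_i=u(G_iB^{-1})$, $\theta_a^B=Y_a^B$.

The *score* of the pair $(i,a)$ is $Z_{ia}^\top u(\theta_i\theta_a)$. Its expectation is maximised at $\theta^B$ for every value of $w_{ia}$. A *fold of size $\pi$* selects each pair not used so far, independently with probability $\pi$.

The procedure takes $d,\beta,\rho,p$ and tuning constants $M,C_0,C_1,\eta,q,\epsilon,r,\pi_*$. All nets have mesh $1/r$.

**Step 1 (embedding).** On a fold of size $\pi_*$, form the $NM\times n$ matrix with blocks $Z_{ia}$, putting zero for unselected pairs. Let $V$ hold its $r$ leading right singular vectors, scaled so that $V^\top V=nI$. Denote its rows by $V_a^\top$.

**Step 2 (initialisation).** On a second fold of size $\pi_*$, maximise the total score over configurations of the following form. Each $\theta_i$ lies in a net of $\mathcal G(C_0)$, and $\theta_a=u(\Theta^\top V_a)$ for one $\Theta$ in a net of $\{\Theta\in\mathbb R^{r\times d}:|\Theta|\le1\}$. Call the maximiser $\tilde\theta$.

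On a third such fold, each node maximises the score of its own pairs, with the other side held at $\tilde\theta$. Sources search a net of $\mathcal G(C_0C_1)$, and destinations a net of the unit sphere. Call the result $\theta^0$.

**Step 3 (refinement).** Put $\delta=\sqrt{\log N/(\pi_*D)}$, and let $T$ be the least nonnegative integer with $\epsilon q^T\le\delta$. For $s=0,\dots,T-1$, draw a fold of size

$$\pi_s=\frac{\log N}{\epsilon^2D}\max\{q^{-2s},\rho\}.$$

For each node $v$, take the gradient in $\theta_v$ of the fold's total score at $\theta^s$. Divide it by $\pi_sDL$ for a source, or by $\pi_sD$ for a destination, to obtain $g_v^s$. Update $\theta_v^{s+1}=u(\theta_v^s+\eta g_v^s)$. Output $\hat G_i=\theta_i^T$ and $\hat Y_a=\theta_a^T$.

**Step 4 (weights and trajectories).** Divide $[0,1]$ into $H=\lceil(DL/\log N)^{1/(2\beta+1)}\rceil$ equal bins. For $t$ in the bin $J$, set

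$$\hat w_{ia}=\frac{z_{ia}}{\mathbf 1^\top\hat G_i\hat Y_a},\qquad \hat X_i(t)=\Big(\sum_a\hat w_{ia}\hat Y_a\hat Y_a^\top\Big)^{-1}\sum_aH\,N_{ia}(J)\,\hat Y_a ,$$

where the sums run over pairs unused in Steps 1–3.

For fixed $\Theta$, the search in Step 2 separates over sources. The sizes of the nets do not depend on $N$, so the running time is polynomial.

## 3 Theoretical results

Fix $d\ge2$, $\beta\in(0,1]$ and $K\ge1$, and let $N\ge2$.

**Assumption 1 (Positions).** For all $i,a,s,t$:

i. (Bounds) $|X_i(t)|\le K$ and $X_i(t)^\top Y_a\ge1/K$.

ii. (Smoothness) $|X_i(t)-X_i(s)|\le K|t-s|^\beta$.

iii. (Movement) $\int_0^1X_i(t)X_i(t)^\top dt\succeq I_d/K$.

Some movement is necessary, since the weights can absorb the entire effect of a static source.

Call $(a_0,\dots,a_d)\in[n]^{d+1}$ a *frame* if every $d$ of the vectors $Y_{a_0},\dots,Y_{a_d}$ have determinant at least $1/K$ in absolute value. Say that an array $(\omega_{ij})$ has *gap* $\gamma$ if

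$$\sum_{i,j}\omega_{ij}(h_i-h_j)^2\ge\gamma\sum_{i,j}(h_i-h_j)^2\quad\text{for all }h\in\mathbb R^N.$$

**Assumption 2 (Network).**

i. (Weights) The $w_{ia}$ are independent and lie in $[0,\rho]$. Their means are $\rho p\,\bar w_{ia}$, with $\bar w_{ia}\in[0,1]$. Also $\rho,L\le N^K$.

ii. (Degrees) $\bar w_{\cdot a}:=N^{-1}\sum_i\bar w_{ia}\ge1/K$ for every $a$.

iii. (Connectivity) The following array has gap $1/K$:
$$\omega_{ij}=n^{-(d+1)}\sum_{\text{frames}}\ \prod_{l=0}^d\bar w_{ia_l}\bar w_{ja_l}.$$

Part i allows any deterministic weights in $[0,\rho]$, with $p=1$. It also allows sparse inhomogeneous random graphs with weighted edges. For positions in general position, part iii follows from ordinary connectivity.

**Proposition 1.** *Suppose that $o_{ij}=n^{-1}\sum_a\bar w_{ia}\bar w_{ja}$ has gap $\gamma\in(0,1]$, and that at most a fraction $\tau=\frac12(\gamma/2)^{d+1}$ of all tuples fail to be frames. Then $\omega$ has gap $\tau\gamma/2$.*

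### 3.1 Uniform consistency

Write

$$R_Y=\Big(\frac{\log N}{D}\Big)^{1/2},\qquad R_X=\Big(\frac{\log N}{DL}\Big)^{\beta/(2\beta+1)} .$$

**Theorem 1 (Two-to-infinity bounds).** *There are tuning constants and a constant $C$, depending only on $d,K,\beta$, with the following property. Suppose that Assumptions 1 and 2 hold and that $k\ge C\log N\log(2+\rho)$. Then, with high probability, there is $B$ with $\kappa(B)\le C$ such that*

$$\max_a|\hat Y_a-Y_a^B|\le CR_Y,\qquad \max_i\sup_t|\hat X_i(t)-X_i^B(t)|\le C(R_X+R_Y),$$

*and $|\hat w_{ia}-w^B_{ia}|\le C(\sqrt{w_{ia}\log N}+\log N)$ for all $i,a$.*

The last bound is the usual uniform Poisson deviation bound, which one would obtain with known positions. It is informative for edges of weight well above $\log N$.

### 3.2 Central limit theorem

Given its total, $Z_{ia}$ is multinomial with probabilities $f(G_i,Y_a)$, where $f(G,y)=Gy/\mathbf 1^\top Gy$. Let $\phi(G,y)$ be the $d\times M$ matrix with columns $\nabla_y\log f_m$, and put $\mathcal I(G,y)=\phi\,\mathrm{diag}(f)\,\phi^\top$. With sums over pairs unused in Steps 1–3, define

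$$\hat{\mathcal I}_a=\sum_iz_{ia}\,\mathcal I(\hat G_i,\hat Y_a),\qquad \hat Y_a^{\rm eff}=u\Big(\hat Y_a+\hat{\mathcal I}_a^+\sum_i\phi(\hat G_i,\hat Y_a)Z_{ia}\Big).$$

**Theorem 2 (Asymptotic normality).** *Suppose that Assumptions 1 and 2 hold, $N\to\infty$ and $k\ge\log^{18}N$. Run the procedure with $\pi_*=\log^{-5}N$. There is a random $B$ with $\kappa(B)\le C$ such that, with high probability and uniformly in $a$,*

$$\hat Y_a^{\rm eff}-Y_a^B=\mathcal I_a^+\sum_{i:\,(i,a)\text{ unused}}\phi(\theta_i^B,\theta_a^B)Z_{ia}+O\Big(\frac1{\sqrt D\log N}\Big),\tag{2}$$

*where $\mathcal I_a=\sum_{i=1}^N(\mathbb Ez_{ia})\,\mathcal I(\theta_i^B,\theta_a^B)$. Let the columns of $U_a$ be an orthonormal basis of $(Y_a^B)^\perp$, determined by $B$. For any deterministic sequence of destinations,*

$$U_a^\top\mathcal I_a^{1/2}(\hat Y_a^{\rm eff}-Y_a^B)\to\mathcal N(0,I_{d-1})$$

*in distribution. The same holds with $\hat{\mathcal I}_a$ in place of $\mathcal I_a$.*

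The likelihood of $Z_{ia}$ factors into a Poisson total, whose mean is free, and a multinomial part. Hence $\mathcal I_a$ is the efficient information in the binned counts when the trajectories are known and the weights are nuisance parameters. Estimating the trajectories has no first-order cost.

### 3.3 Lengths in an unweighted network

Call the network *unweighted* if $w_{ia}=\rho A_{ia}\sigma_a$, with $A_{ia}\in\{0,1\}$ and deterministic $\sigma_a\in[1/K,1]$. This is the MIPP-DPG with static positions $\sigma_aY_a$, restricted to the unknown edge set $A$.

A destination may be busy because it has many edges or because its position is long. Repeated events distinguish these cases. For $z\sim\mathrm{Poisson}(\lambda)$,

$$\mathbb E\,z\mathbb 1\{z\ge2\}=\lambda\,\mathbb P(z\ge1),\tag{3}$$

and both statistics vanish on a non-edge. For a vector $x$ indexed by sources and destinations, define

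$$F_{ia}(x)=\frac{z_{ia}\mathbb 1\{z_{ia}\ge2\}}{\rho\,\mathbf 1^\top\hat G_i\hat Y_a}\,x_i-\mathbb 1\{z_{ia}\ge1\}\,x_a .$$

Start from $x\equiv1$, and let $T'$ be the least nonnegative integer with $\epsilon q^{T'}\le\delta/\sqrt{\bar\rho}$. For $s<T'$, draw successive folds of size $\pi_s'=\pi_s/\bar\rho$ from the pairs left by Step 3. Summing over the fold, update simultaneously

$$x_i\leftarrow x_i-\frac{\eta}{\pi_s'kL}\sum_aF_{ia}(x),\qquad x_a\leftarrow x_a+\frac{\eta}{\pi_s'k}\sum_iF_{ia}(x).$$

**Theorem 3 (Full positions).** *Under the conditions of Theorem 1, suppose that the network is unweighted. With high probability there is $B$ with $\|B\|,\|B^{-1}\|\le C$ such that*

$$\max_a|x_a\hat Y_a-B\sigma_aY_a|\le\frac{CR_Y}{\sqrt{\bar\rho}},\qquad \max_i\sup_t\Big|\frac{\hat X_i(t)}{x_i}-B^{-\top}X_i(t)\Big|\le C\Big(R_X+\frac{R_Y}{\sqrt{\bar\rho}}\Big).$$

For comparison, take $\rho=p=\beta=1$ and bounded $L$. The trajectory error is then $O((\log N/N)^{1/3})$. The bound of Corneck et al. (2026), optimised over the number of bins, is $O(N^{-1/4}\log^{3/4}N)$. Their result needs the complete network, but not the movement or frame conditions.

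### 3.4 Lower bounds

**Theorem 4 (Minimax rates).** *Fix $C'\ge1$, and let $K$ and $N$ be sufficiently large. Let $\rho,L\le N^K$ and $D\ge\log N$. There is $c>0$, depending also on $C'$, with the following property. For every estimator and each inequality below, there is an unweighted model satisfying Assumptions 1 and 2 in which, with probability at least $1/2$, the inequality holds for all $B$ with $\|B\|,\|B^{-1}\|\le C'$:*

1. $\max_a|\hat Y_a-Y_a^B|\ge cR_Y$;
2. $\max_i\sup_t|\hat X_i(t)-X_i^B(t)|\ge cR_X$;
3. $\max_a|\hat Y_a-B\sigma_aY_a|\ge c\min\{1,R_Y/\sqrt{\bar\rho}\}$.

*The first two statements remain true if the estimator is given the weights.*

Thus the bounds for the static positions in Theorems 1 and 3 are optimal. The trajectory bound in Theorem 1 is optimal when $L\le(D/\log N)^{1/(2\beta)}$, since then $R_Y\le R_X$.

For bounded $\rho$, the degree condition also has the right order. If $k\le c\log N$, each destination independently receives no event with probability at least $e^{-Ck}\ge N^{-1/2}$. Some destination is then unobserved with probability tending to one.

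## 4 Conclusion and discussion

Under Assumptions 1 and 2, ignorance of the network does not change the rate at which the static directions can be estimated. In an unweighted network, the lengths are harder by a factor $\bar\rho^{-1/2}$.

There are three main limitations. First, each source must move in all $d$ dimensions. Second, networks supported on a vanishing fraction of pairs are covered only as random graphs with independent edges. Third, the tuning uses bounds on the model constants, and the net in Step 2 is exponentially large in $rd$. We have not optimised the procedure or tested it numerically. A practical replacement for that search, and an extension to sources that move in fewer dimensions, would be the next steps.

## References

- Baum, M., Sanna Passino, F. and Gandy, A. (2024). Doubly unfolded adjacency spectral embedding of dynamic multiplex graphs. arXiv:2410.09810.
- Casiraghi, G. and Andres, G. (2024). Empirical networks are sparse: enhancing multi-edge models with zero-inflation. arXiv:2406.09169.
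- Chen, Y., Xi, X. and Yu, C. L. (2024). Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv:2409.03980.
- Corneck, J., Cohen, E. A. K. and Sanna Passino, F. (2026). Spectral embedding of inhomogeneous Poisson processes on multiplex networks. arXiv:2601.16784.
- Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* 19.
- Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. *JASA* 102.
- Hausman, J., Hall, B. H. and Griliches, Z. (1984). Econometric models for count data with an application to the patents–R&D relationship. *Econometrica* 52.
- Jain, P., Netrapalli, P. and Sanghavi, S. (2013). Low-rank matrix completion using alternating minimization. *STOC*.
- Jian, J., Cao, J. and Ward, O. G. (2026). Dynamic latent space modeling of inhomogeneous Poisson network processes with applications to international relations. arXiv:2609.08813.
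- Jones, A. and Rubin-Delanchy, P. (2021). The multilayer random dot product graph. arXiv:2007.10455.
- Kolla, A. (2011). Spectral algorithms for unique games. *Computational Complexity* 20.
- Modell, A., Gallagher, I., Ceccherini, E., Whiteley, N. and Rubin-Delanchy, P. (2023). Intensity profile projection. *NeurIPS*.
- Negahban, S., Oh, S. and Shah, D. (2017). Rank centrality: ranking from pairwise comparisons. *Operations Research* 65.
- Plackett, R. L. (1953). The truncated Poisson distribution. *Biometrics* 9.
- Sturm, P. and Triggs, B. (1996). A factorization based algorithm for multi-image projective structure and motion. *ECCV*.
- Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning* 8.
- Xie, F. and Xu, Y. (2023). Efficient estimation for random dot product graphs via a one-step procedure. *JASA* 118.
- Zheng, R. and Tang, M. (2024). Chain-linked multiple matrix integration via embedding alignment. arXiv:2412.02791.

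## A Prerequisites

### A.1 Conventions

Fix $M\ge(2K^3)^{1/(2\beta)}$. Assumption 1 gives

$$(K^{-1}-K^2M^{-2\beta})I\preceq MG_i^\top G_i\preceq K^2I.$$

Hence $u(G_i)\in\mathcal G(C_0)$ with $C_0=(2K^3)^{1/2}$. All entries of $\mu_{ia}$ lie in $[c,C]$.

We often use $|u(x)-u(y)|\le2|x-y|/|y|$. It implies that $y\mapsto u(Gy)$ is bi-Lipschitz on the sphere when $\kappa(G)\le C$.

For arrays indexed by sources and destinations, put

$$\langle v,v'\rangle=\frac1N\sum_i\langle v_i,v_i'\rangle+\frac1n\sum_a\langle v_a,v'_a\rangle,\qquad \|v\|_2^2=\langle v,v\rangle.$$

Let $\|v\|_\infty$ be the largest norm of a block. The same symbol denotes the induced operator norm.

The remaining constants are chosen in the order $C_1,\eta,q,\epsilon,r$, then a small upper bound for $\pi_*$, and finally a large $C_*$. We assume throughout that

$$\pi_*k\ge C_*\log N\log(2+\rho).\tag{4}$$

This holds in Theorems 1–3, and it forces $N$ to be large. In the lemmas and propositions, $c$ and $C$ do not depend on $\epsilon,r,\pi_*$.

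At most $C\log(2+\rho)$ indices $s$ have $q^{-2s}<\rho$. The other fold sizes form a geometric sequence bounded by $\pi_*$. By (4), all fold sizes, including those of Section 3.3, sum to at most $C\pi_*$. Chernoff's bound shows that at most a fraction $C\pi_*$ of each row and column of pairs is ever used.

Given earlier folds, the unused pairs keep their original independent laws. Each concentration bound below is applied conditionally, with failure probability $N^{-C}$, and at most polynomially many are needed. Adaptive coefficients may be set to zero once an earlier bound fails. We work on the event that all the bounds hold.

### A.2 Concentration

**Lemma 1.** *Consider at most $m$ unused pairs $e$, where $m\ge N$. Let $I_e$ indicate selection with probability $\pi$, where $\pi k\ge\log N$. Let $\psi_e\in\mathbb R^M$ be determined by earlier folds, with $|\psi_e|\le1$ and $|\psi_e^\top\mu_e|\le\tau$. Then*

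$$\Big|\frac1{\pi\rho pm}\sum_eI_e\psi_e^\top Z_e-\frac1m\sum_e\bar w_e\psi_e^\top\mu_e\Big|\le C\sqrt{\frac{\log N}{\pi\rho pm}}+C\tau\sqrt{\frac{\log N}{\pi pm}} .$$

*Proof.* The variables $I_ew_e\in[0,\rho]$ are independent, with second moments at most $\pi p\rho^2$. Bernstein's inequality for $\sum I_ew_e\psi_e^\top\mu_e$ gives the second term. It also gives $\sum I_ew_e\le C\pi\rho pm$.

Given $I$ and $w$, the sum $\sum I_e\psi_e^\top(Z_e-w_e\mu_e)$ has log moment generating function at most $Ct^2\sum I_ew_e$ for $|t|\le1$. Chernoff's bound gives the first term. ∎

### A.3 Frames

**Lemma 2.** *Let $G,G'$ be injective matrices of equal size, with $d$ columns and $\kappa(G)\le C$.*

*(a) For every frame, $|u(G')-u(G)|\le C\max_l|u(G'Y_{a_l})-u(GY_{a_l})|$.*

*(b) For all $i,j$,*
$$\omega_{ij}|u(G')-u(G)|^2\le\frac Cn\sum_a\bar w_{ia}\bar w_{ja}|u(G'Y_a)-u(GY_a)|^2 .$$

*(c) We have $n^{-1}\sum_a\bar w_{ia}Y_aY_a^\top\succeq cI$. If $\kappa(B)\le C$, every configuration $\theta$ satisfies*
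$$\frac1n\sum_a\bar w_{ia}|u(\theta_i\theta_a^B)-u(\mu_{ia})|^2\ge c|\theta_i-\theta_i^B|^2,\qquad \frac1N\sum_i\bar w_{ia}|u(\theta_i^B\theta_a)-u(\mu_{ia})|^2\ge c|\theta_a-\theta_a^B|^2 .$$

*Proof.* (a) Normalise $|G|=|G'|=1$. Write $y_l=Y_{a_l}$, and let $e$ be the maximum. Then $G'y_l=c_lGy_l+O(e)$, with $0<c_l\le C$.

By Cramer's rule, $y_0=\sum_{l\ge1}\alpha_ly_l$ with $1/K\le|\alpha_l|\le K$. Applying $G'$ gives $G\sum_{l\ge1}\alpha_l(c_l-c_0)y_l=O(e)$, so $c_l=c_0+O(e)$. Therefore $G'=c_0G+O(e)$, and taking norms gives $c_0=1+O(e)$.

(b) Square (a), bound the maximum by the sum, and sum over frames with the weights defining $\omega_{ij}$.

(c) Apply the gap condition to the indicator of $i$. It gives some $j$ with $\omega_{ij}\ge1/K$. Each frame has $\sum_ly_ly_l^\top\succeq cI$, and summing over frames proves the first claim. The source inequality is (b) for $G=G_i$ and $G'=\theta_iB$. The destination inequality follows from the bi-Lipschitz property and Assumption 2.ii. ∎

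### A.4 Contraction in the maximum norm

**Lemma 3.** *Let $\mathcal J=\mathcal J_0+\mathcal J_1$ be self-adjoint and positive semidefinite for an inner product whose norm is within constant factors of $\|\cdot\|_2$. Suppose that:*

- *its nonzero eigenvalues are at least $c$;*
- *$\mathcal J_0$ is block diagonal, with symmetric blocks between $cI$ and $CI$;*
- *$\|\mathcal J_1v\|_\infty\le C\|v\|_2$.*

*Let $\Pi$ be the orthogonal projection onto $\ker\mathcal J$, and let $\mathcal A=I-\eta\mathcal J$. For a small constant $\eta$ there is a constant $q<1$ with*

$$\|\Pi\|_\infty\le C,\qquad\|\mathcal A^s-\Pi\|_\infty\le Cq^{5s}.\tag{5}$$

*Proof.* On the kernel, $\mathcal J_0v=-\mathcal J_1v$, so $\|v\|_\infty\le C\|v\|_2$. This bounds $\Pi$. For $v$ orthogonal to the kernel, $\|\mathcal A^sv\|_2\le C(1-c\eta)^s\|v\|_2$. Also

$$\|\mathcal A^{s+1}v\|_\infty\le(1-c\eta)\|\mathcal A^sv\|_\infty+C\|\mathcal A^sv\|_2 .$$

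Hence $\|\mathcal A^sv\|_\infty\le C(s+1)(1-c\eta)^s\|v\|_\infty$. Choose $q^5>1-c\eta$. ∎

## B Key propositions

These propositions are proved in Appendix G. The first shows that the embedding contains the true directions.

**Proposition 2.** *There is $\Theta\in\mathbb R^{r\times d}$ with $|\Theta|\le1$ and*

$$\frac1n\sum_a|\Theta^\top V_a-\bar w_{\cdot a}Y_a|^2\le C\Big(\frac1r+\frac{\log N}{\pi_*k}\Big).$$

The shortfall of the normalised expected score from its maximum is

$$\mathcal L(\theta)=\frac1{2Nn}\sum_{i,a}\bar w_{ia}|\mu_{ia}|\,|u(\theta_i\theta_a)-u(\mu_{ia})|^2 .$$

**Proposition 3 (Stable identifiability).** *If every $\theta_i$ lies in $\mathcal G(C')$, there is $B$ with $\kappa(B)\le C$ and $\|\theta-\theta^B\|_2^2\le C\mathcal L(\theta)$. Here $C$ also depends on $C'$.*

Let $C_1$ be this bound on $\kappa(B)$ when $C'=C_0$. For $\theta^*=\theta^B$ with $\kappa(B)\le2C_1$, let $P$ project onto the tangent space $\prod_v(\theta_v^*)^\perp$. Let $\mathcal J$ be the Hessian of $\mathcal L$ at $\theta^*$ on that space, with respect to $\langle\cdot,\cdot\rangle$.

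**Proposition 4 (Linearisation).** *The operator $\mathcal J$ satisfies the hypotheses of Lemma 3. If $v\in\ker\mathcal J$ and $\|v\|_\infty\le c$, there is $S$ with $|S|\le C\|v\|_\infty$ and*

$$\|\theta^{(I+S)B}-\theta^*-v\|_\infty\le C\|v\|_\infty^2 .$$

**Proposition 5 (Initialisation).** *There is $B_0$ with $\kappa(B_0)\le C_1$ and $\|\theta^0-\theta^{B_0}\|_\infty\le\epsilon$.*

**Proposition 6 (Refinement).** *(a) Fix $\theta^*$ as above. Put $e_s=\|\theta^s-\theta^*\|_\infty$ and $\Delta^s=P(\theta^s-\theta^*)$. Let $\xi^s$ be $g^s$ minus its conditional mean given earlier folds. If $e_s\le c$, then*

$$\Delta^{s+1}=\mathcal A\Delta^s+\eta P\xi^s+\zeta^s,\tag{6}$$

$$\|\xi^s\|_\infty\le C\epsilon(q^s+e_s),\qquad\|\zeta^s\|_\infty\le C(\pi_*e_s+e_s^2+\epsilon^2q^{2s}).$$

*(b) For each $s\le T$ there is $B_s$, determined by the folds used to compute $\theta^s$, such that $\kappa(B_s)\le2C_1$ and*

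$$\|\theta^{s'}-\theta^{B_s}\|_\infty\le C\epsilon q^s\qquad(s\le s'\le T).$$

## C Proof of Theorem 1

Fix $\pi_*$ as a small constant and take $B=B_T$. Proposition 6 gives $\|\theta^T-\theta^B\|_\infty\le C\delta\le CR_Y$, which is the first claim.

Given $w$, the count $z_{ia}$ is Poisson with mean $w^B_{ia}\mathbf 1^\top\theta_i^B\theta_a^B$, and the last factor lies in $[c,C]$. Therefore

$$|\hat w_{ia}-w_{ia}^B|\le C\big(\sqrt{w_{ia}\log N}+\log N+R_Yw_{ia}\big).$$

The last term is absorbed by the first, because $w_{ia}\le\rho\le D$.

For the trajectories, condition on Steps 1–3 and sum over unused pairs. Put $\Sigma_i=\sum_aw^B_{ia}Y_a^BY_a^{B\top}$. Bernstein's inequality, Lemma 2(c) and the bound on used pairs give $cDL\,I\preceq\Sigma_i\preceq CDL\,I$.

Since $H\log N\le CDL$, both $\sum_az_{ia}$ and $\sum_aHN_{ia}(J)$ are at most $CDL$. Replacing $\theta^T$ by $\theta^B$ in either sum of Step 4 therefore changes it by $O(DL\,R_Y)$.

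After this replacement, the two sums have conditional means $\Sigma_i$ and $\Sigma_iH\int_JX_i^B$, given $w$. By the Poisson bound in the proof of Lemma 1, their deviations are $O(\sqrt{DL\,H\log N})$. Hence, for $t\in J$,

$$|\hat X_i(t)-X_i^B(t)|\le C\Big(R_Y+\sqrt{\frac{H\log N}{DL}}+H^{-\beta}\Big)\le C(R_Y+R_X).\qquad∎$$

## D Proof of Theorem 2

Put $\delta'=\delta\log N=D^{-1/2}\log^4N$. Each of $\delta'$, $\sqrt{\log N/k}$ and $n^{-1/2}$ is at most $\pi_*$. The remainder claimed in (2) is $O(\pi_*\delta')$.

*Averages of the errors are small.* Let $s_1$ be the first index with $\epsilon q^{s_1}\le\delta'$. Then $q^{5(T-s_1)}\le C\pi_*$. Linearise at $\theta^*=\theta^{B_{s_1}}$, so that $e_s\le C\delta'$ for $s\ge s_1$.

Apply Proposition 4 to $v=\Pi\Delta^T$, and put $B=(I+S)B_{s_1}$ and $\Delta=\theta^T-\theta^B$. Then $\|\Delta\|_\infty\le C\delta'$ and $\Delta=(I-\Pi)\Delta^T+O(\delta'^2)$. Iterating (6) and using (5), we obtain, in the maximum norm,

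$$\Delta=\eta\sum_{s=s_1}^{T-1}(\mathcal A^{T-1-s}-\Pi)P\xi^s+O(\pi_*\delta').$$

Let $\alpha$ be an array determined at time $s_1$, with $\|\alpha\|_\infty\le C$. By self-adjointness, its inner product with the $s$-th summand is $\langle\alpha^s,\xi^s\rangle$, where $\|\alpha^s\|_\infty\le Cq^{5(T-1-s)}$.

This is a centred sum over all pairs, whose coefficients are the derivatives of $u(\theta_i\theta_a)$ at $\theta^s$ in the direction $\alpha^s$. Their inner products with $\mu_{ia}$ are $O(e_s\|\alpha^s\|_\infty)$. Lemma 1 with $m=Nn$ bounds the sum by $C\|\alpha^s\|_\infty\delta'/\sqrt n$. Thus

$$|\langle\alpha,\Delta\rangle|\le C\pi_*\delta'.\tag{7}$$

*Expansion of the last step.* Write $\hat\phi_{ia}$ and $\phi_{ia}$ for $\phi$ at $\theta^T$ and at $\theta^B$. The identity $\phi f=0$ gives $\phi_{ia}\mu_{ia}=0$. Differentiating it gives

$$\hat\phi_{ia}\mu_{ia}=-(\mathbf 1^\top\mu_{ia})\,\mathcal I(\theta_i^B,\theta_a^B)\Delta_a+\Gamma_{ia}\Delta_i+O(\delta'^2),$$

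where $\Gamma_{ia}$ is a bounded linear map that is Lipschitz in the base point. We may evaluate it at $\theta^*$ without changing the order of the remainder. Then (7), applied to each coordinate, gives $N^{-1}\sum_i\bar w_{ia}\Gamma_{ia}\Delta_i=O(\pi_*\delta')$.

Apply Lemma 1 to the unused pairs, with $\pi=1$, and account for the used fraction $O(\pi_*)$. This yields

$$\frac1D\sum_i\hat\phi_{ia}Z_{ia}=\frac1D\sum_i\phi_{ia}Z_{ia}-\frac{\mathcal I_a}D\Delta_a+O(\pi_*\delta'),\qquad \frac{\hat{\mathcal I}_a}D=\frac{\mathcal I_a}D+O(\pi_*).$$

Both leading terms on the right of the first equation are $O(\delta')$.

The matrix $\mathcal I(G,y)$ annihilates $y$. For $v\perp y$, the derivative of $f$ along $v$ is $G(v-ty)/\mathbf 1^\top Gy$ for a scalar $t$, so $v^\top\mathcal Iv\ge c|v|^2$. Hence $\mathcal I_a/D$ and $\hat{\mathcal I}_a/D$ both have rank $d-1$, with nonzero eigenvalues in $[c,C]$. Their pseudoinverses differ by $O(\pi_*)$.

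Finally, $\mathcal I_a^+\mathcal I_a\Delta_a=\Delta_a+O(\delta'^2)$, and normalising to unit length costs $O(\delta'^2)$. This proves (2).

*The limit.* Given Steps 1–3 and $w$, the vector $D^{-1/2}\sum_i\phi_{ia}Z_{ia}$ is a centred linear combination of independent Poisson variables, with coefficients $O(D^{-1/2})$. Its covariance is $\mathcal I_a/D+o(1)$, by Bernstein's inequality. Its log characteristic function therefore differs by $o(1)$ from that of $\mathcal N(0,\mathcal I_a/D)$, uniformly on bounded sets. This gives the normal limit. The last claim follows from $\|\hat{\mathcal I}_a^{1/2}-\mathcal I_a^{1/2}\|=o(\sqrt D)$. ∎

## E Proof of Theorem 3

Condition on Steps 1–3, and scale $B=B_T$ so that $\|B\|=1$. Put

$$x_i^*=|G_iB^{-1}|^{-1},\qquad x_a^*=\sigma_a|BY_a|.$$

These numbers lie in $[c,C]$. On an edge, $z_{ia}$ is Poisson with mean $\Lambda_{ia}=\rho\,(\mathbf 1^\top\theta_i^B\theta_a^B)\,x_a^*/x_i^*\asymp\rho$. Define

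$$W_{ia}=z_{ia}\mathbb 1\{z_{ia}\ge2\}/\Lambda_{ia},\qquad Q_{ia}=W_{ia}-\mathbb 1\{z_{ia}\ge1\}.$$

Write the iterate at step $s$ as $x_v=x_v^*h_v^s$. Since $s<T'\le T$, we have $\|\theta^T-\theta^B\|_\infty\le C\epsilon q^s$. Hence

$$F_{ia}(x)/x_a^*=W_{ia}(h^s_i-h^s_a)+Q_{ia}h^s_a+O(\epsilon q^s\|h^s\|_\infty)\,W_{ia}.\tag{8}$$

*Moments.* For $j\ge2$, Poisson moment bounds give $\mathbb EW_{ia}^j\le j!\,C^jp\,\bar\rho^{\,2-j}$. On an edge, $Q_{ia}$ is centred by (3), and

$$\log\mathbb E(e^{tQ_{ia}}\mid A_{ia}=1)\le Ct^2\bar\rho/\rho\qquad(|t|\le c\rho).\tag{9}$$

For $\rho\le1$, this follows from $\mathbb E(|Q_{ia}|^j\mid A_{ia}=1)\le j!\,C^j\rho^{2-j}$. For $\rho>1$, drop the indices and write

$$Q=(z-\Lambda)/\Lambda+\big(\mathbb 1\{z=0\}-\mathbb 1\{z=1\}/\Lambda\big).$$

The first part satisfies (9) by the Poisson moment generating function. The second is centred, with $j$-th absolute moment $e^{-\Lambda}(1+\Lambda^{1-j})\le 2\,j!\,\Lambda^{1-j}$, so it also satisfies (9). The Cauchy–Schwarz inequality combines the two.

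*The mean iteration.* Put $\nu_{ia}=x_a^*\,\mathbb EW_{ia}/(p\bar\rho)\asymp\bar w_{ia}$. In this appendix only, let

$$(\mathcal Jh)_i=\frac1{nx_i^*}\sum_a\nu_{ia}(h_i-h_a),\qquad(\mathcal Jh)_a=\frac1{Nx_a^*}\sum_i\nu_{ia}(h_a-h_i).$$

This operator is self-adjoint for the inner product weighted by $x^*$. Its quadratic form is $(Nn)^{-1}\sum\nu_{ia}(h_i-h_a)^2$.

We have $\omega_{ij}\le n^{-1}\sum_a\bar w_{ia}\bar w_{ja}$ and $(h_i-h_j)^2\le2(h_i-h_a)^2+2(h_j-h_a)^2$. By Assumption 2.iii, the form therefore controls the variance of $h$ over sources. By Assumption 2.ii, it then controls the squared distance of all of $h$ from the constants.

Thus Lemma 3 applies, and the kernel consists of the constants. We take $\eta$ and $q$ to serve both this operator and that of Proposition 4. For small $\eta$, the matrix $\mathcal A=I-\eta\mathcal J$ is stochastic.

*The error.* The fold sizes satisfy

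$$\pi_s'pN\bar\rho^2\ge\epsilon^{-2}\log N,\qquad \pi_s'pN\rho\bar\rho\ge\epsilon^{-2}q^{-2s}\log N.$$

Apply Bernstein's moment inequality to the terms of (8) containing $W$. Apply (9) to the term containing $Q$, conditionally on the selected edges. There are at most $C\pi_s'pN$ of these per column and $C\pi_s'pn$ per row. With $\mathrm{osc}\,h=\max h-\min h$, we obtain

$$h^{s+1}=\mathcal Ah^s+\chi^s,\qquad\|\chi^s\|_\infty\le C(\epsilon+\pi_*)\,\mathrm{osc}\,h^s+C\epsilon q^s\|h^s\|_\infty .$$

Initially $h^0$ lies in some fixed interval $[c',C']\subset(0,\infty)$. Suppose that $\|\chi^j\|_\infty\le\frac12c'(1-q)q^j$ for all $j<s$. Since $\mathcal A$ is stochastic, $h^s\in[c'/2,2C']$. By (5), $\mathrm{osc}\,h^s\le Cq^s$. For small $\epsilon$ and $\pi_*$, the last display then gives the same bound on $\chi^s$, which closes the induction.

Consequently $h^{T'}=t+O(R_Y/\sqrt{\bar\rho})$ uniformly, for a scalar $t\in[c,C]$. Since $x_a^*Y_a^B=B\sigma_aY_a$ and $X_i^B/x_i^*=B^{-\top}X_i$, Theorem 1 gives both claims with the matrix $tB$. ∎

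## F Proof of Theorem 4

Fix $d+1$ unit vectors in general position in the open positive orthant, and assign them cyclically to the destinations. Let $X_i(t)=(1,1+t,\dots,(1+t)^{d-1})^\top$, $\sigma_a=1/2$ and $A_{ia}\sim\mathrm{Bernoulli}(p)$. For large $K$ and $N$, this model and the perturbations below satisfy both assumptions.

In each case we construct $N$ alternatives, each of which changes one node by an amount $e$. Each will have Kullback–Leibler divergence at most $\frac14\log N$ from the base model. By Fano's inequality, every rule for identifying the alternative then fails with probability at least $1/2$ under one of them. It remains to check that an estimate cannot be within $e'$ of two alternatives, with matrices $B$ and $B'$, unless $e'\ge ce$.

*1. Directions.* Rotate one $Y_a$ by the angle $e=cR_Y$. The divergence is at most $CDe^2$, even when $w$ is observed. Apply Lemma 2(a) to a frame that neither alternative changes. It gives $|u(B)-u(B')|\le Ce'$, and a rotated destination then gives $e\le Ce'$.

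*2. Trajectories.* Let $b=\frac14(\log N/(DL))^{1/(2\beta+1)}$ and $e=cb^\beta$. Add $e(1-|t-3/4|/b)_+$ to the first coordinate of one $X_i$. The divergence is at most $CDL\,e^2b$, even when $w$ is observed.

We have $X_i^B=SX_i$, where $S$ and $S^{-1}$ are bounded. The curves of two alternatives agree and span $\mathbb R^d$ on $[0,1/2]$, so their matrices $S$ differ by $O(e')$. Evaluation at $t=3/4$ gives $e\le Ce'$.

*3. Lengths.* Multiply one $\sigma_a$ by $1+e$, where $e=c\min\{1,R_Y/\sqrt{\bar\rho}\}$. If $\rho>1$, the divergence is at most $CDe^2$.

If $\rho\le1$, also lower the edge probabilities in column $a$ so that $\mathbb P(z_{ia}=0)$ is unchanged. The new probabilities lie in $[p/(1+e),p]$. Given the counts, the law of the event times is unchanged. Given $z_{ia}\ge1$, the count is zero-truncated Poisson. This is an exponential family in $\log\Lambda_{ia}$ with variance at most $C\rho$, so its divergence is at most $C\rho e^2$. The total divergence is at most

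$$N\cdot Cp\rho\cdot C\rho e^2\le C\rho De^2.$$

In both cases, the unchanged destinations give $|B-B'|\le Ce'$, and hence $e\le Ce'$. ∎

## G Proofs of key propositions

### G.1 Proof of Proposition 1

Summing over all tuples instead of frames would give $o_{ij}^{d+1}$, so $\omega_{ij}\ge o_{ij}^{d+1}-\tau$. If $o_{ij}\ge\gamma/2$, this is at least $\tau$. In all cases, therefore, $\omega_{ij}\ge\tau(o_{ij}-\gamma/2)$. The right side has gap $\tau\gamma/2$. ∎

### G.2 Proof of Proposition 2

Divide the matrix of Step 1 by $\pi_*\rho p$ and write it as $\mathcal T+E$, where $\mathcal T$ has blocks $\bar w_{ia}\mu_{ia}$.

We use the matrix Bernstein inequality (Tropp, 2015, Theorem 1.6.2). In dimensions polynomial in $N$, it bounds a sum of independent centred matrices, with norms at most $b$ and variance statistic $v$, by $C(\sqrt{v\log N}+b\log N)$.

For the blocks $(I_{ia}w_{ia}-\pi_*\rho p\bar w_{ia})\mu_{ia}$, we have $b\le C\rho$ and $v\le C\pi_*p\rho^2n$. Given $I$ and $w$, the remaining noise has independent centred Poisson entries. Approximating them by sums of Bernoulli variables, we may take $b=1$ and $v\le C\pi_*\rho pn$. Together these give

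$$\|E\|\le C\sqrt{Nn}\,\sqrt{\log N/(\pi_*k)}.$$

Since $|\mathcal T|\le C\sqrt{Nn}$, the $(r+1)$-th singular value of $\mathcal T$ is at most $C\sqrt{Nn/r}$. With $P_V=VV^\top/n$, Weyl's inequality gives

$$\|\mathcal T(I-P_V)\|\le C\sqrt{Nn/r}+2\|E\| .$$

Now put $\Phi=N^{-1}[G_1^+,\dots,G_N^+]$, so that $|\Phi|\le CN^{-1/2}$. Column $a$ of $\Phi\mathcal T$ is exactly $\bar w_{\cdot a}Y_a$. Take $\Theta^\top=\Phi\mathcal TV/n$. Then $|\Theta|\le1$, and the left side of the proposition equals $n^{-1}|\Phi\mathcal T(I-P_V)|^2$. The last two displays bound it. ∎

### G.3 Proof of Proposition 3

Put $e_{ia}=|u(\theta_i\theta_a)-u(\mu_{ia})|$ and $e_i^2=n^{-1}\sum_a\bar w_{ia}e_{ia}^2$. Then $N^{-1}\sum_ie_i^2\le C\mathcal L(\theta)$, and

$$G_iY_a=c_{ia}\theta_i\theta_a+O(e_{ia}),\qquad c\le c_{ia}\le C.\tag{10}$$

Let $S_i=\theta_i^+G_i$. Projecting (10) off the column space of $\theta_i$ gives $|(G_i-\theta_iS_i)Y_a|\le Ce_{ia}$. By Lemma 2(c), $|G_i-\theta_iS_i|\le Ce_i$.

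Call $i$ *good* if $e_i$ is below a small constant. For good $i$, the singular values of $S_i$ lie in $[c,C]$, and we put $h_i=u(S_i)$. For the other sources put $h_i=u(I_d)$. Applying $\theta_i^+$ to (10) gives

$$|u(h_iY_a)-\theta_a|\le Ce_{ia}\qquad(i\text{ good}).\tag{11}$$

For good $i,j$, Lemma 2(b) and (11) give $\omega_{ij}|h_i-h_j|^2\le C(e_i^2+e_j^2)$. This is trivial if either source is not good. Assumption 2.iii now yields $N^{-2}\sum_{i,j}|h_i-h_j|^2\le C\mathcal L(\theta)$. Some $B=h_j$ therefore satisfies

$$N^{-1}\sum_i|h_i-B|^2\le C\mathcal L(\theta),\qquad \kappa(B)\le C.$$

For good $i$, we have $G_iB^{-1}=|S_i|\theta_i+O(e_i+|h_i-B|)$. Together with (11), this gives

$$|\theta_i-\theta_i^B|\le C(e_i+|h_i-B|),\qquad|\theta_a-\theta_a^B|\le C(e_{ia}+e_i+|h_i-B|).$$

Both bounds are trivial for the other sources. Square and average the first. Square the second, average it with weights $\bar w_{ia}$, and use Assumption 2.ii. ∎

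### G.4 Proof of Proposition 4

The function $\mathcal L\ge0$ vanishes at $\theta^*$, so $\mathcal J$ is positive semidefinite. By Lemma 2(c), its diagonal blocks lie between $cI$ and $CI$. Its off-diagonal part averages bounded linear maps over the opposite side, so $\|\mathcal J_1v\|_\infty\le C\|v\|_2$.

For $S\in\mathbb R^{d\times d}$, put $v^S=P\big((-\theta_i^*S)_i,(S\theta_a^*)_a\big)$. For small $S$, Taylor's theorem gives $\theta^{(I+S)B}=\theta^*+v^S+O(|S|^2)$ in the maximum norm. Thus $v^S\in\ker\mathcal J$.

Since $v^I=0$, we may take $S$ traceless. Then $|\theta_i^*(S-tI)|\ge c|S|$ for all $t$, so $|S|\le C\|v^S\|_\infty$.

It remains to show that these arrays exhaust the kernel and that the other eigenvalues are at least $c$. Fix $N$ and a tangent array $\Delta$. Let $\theta(t)$ be the blockwise normalisation of $\theta^*+t\Delta$. As $t\to0$, Proposition 3 gives matrices $B_t$ with

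$$\|\theta(t)-\theta^{B_t}\|_2^2\le Ct^2\langle\Delta,\mathcal J\Delta\rangle+o(t^2).$$

In particular, $u(G_1B_t^{-1})=u(G_1B^{-1})+O(t)$. Multiplying by $G_1^+$ shows that a positive multiple of $B_t$ equals $(I+tS_t)B$, with $S_t$ bounded as $t\to0$. Along a subsequence $S_t\to S$. Dividing by $t^2$ gives $\|\Delta-v^S\|_2^2\le C\langle\Delta,\mathcal J\Delta\rangle$, with $C$ independent of $N$. This proves both claims. ∎

### G.5 Proof of Proposition 5

Put $\upsilon=1/r+\pi_*+\sqrt{\log N/(\pi_*k)}$. Apply Lemma 1 to each source, each $\Theta$ in its net and each $\theta_i$ in its net. Uniformly over the candidates, the normalised score is a constant minus $\mathcal L$, up to $O(\upsilon)$.

By Proposition 2 and Assumption 2.ii, some candidate has $\mathcal L\le C\upsilon$. Hence $\mathcal L(\tilde\theta)\le C\upsilon$. Proposition 3 gives $B_0$ with $\kappa(B_0)\le C_1$ and $\|\tilde\theta-\theta^{B_0}\|_2\le C\upsilon^{1/2}$.

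On the third fold, Lemma 1 shows that each node's normalised objective is within $C\upsilon$ of its population version, uniformly over its net. Replacing $\tilde\theta$ by $\theta^{B_0}$ on the opposite side changes that version by at most $C\upsilon^{1/2}$, by the Lipschitz property and the Cauchy–Schwarz inequality.

Each net contains a point within $1/r$ of $\theta_v^{B_0}$. Lemma 2(c) therefore gives $|\theta_v^0-\theta_v^{B_0}|^2\le C\upsilon^{1/2}$ for every $v$. Choose $r$, the upper bound on $\pi_*$, and $C_*$ to make this at most $\epsilon^2$. ∎

### G.6 Proof of Proposition 6

(a) Near $\theta^*$, the function $\mu_{ia}^\top u(\theta_i\theta_a)$ has bounded derivatives up to order three, and its gradient vanishes at $\theta^*$. Lemma 1 thus applies to each coordinate of $g^s$, with $\tau\le Ce_s$. We have $\pi_sD\ge\epsilon^{-2}q^{-2s}\log N$ and $\pi_spN\ge\epsilon^{-2}\log N$, which give the bound on $\xi^s$.

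The conditional mean of $g^s$ is $-\nabla\mathcal L(\theta^s)$, apart from the missing contribution $O(\pi_*e_s)$ of used pairs. Also $\theta^s-\theta^*=\Delta^s+O(e_s^2)$ and $\nabla\mathcal L(\theta^s)=\mathcal J\Delta^s+O(e_s^2)$. Expanding the normalisation in the update gives (6).

(b) We use blocks of $b$ steps and a constant $C_2\ge1$. Suppose that, at the start $s$ of a block,

$$\|\theta^s-\theta^{B_s}\|_\infty\le E_s:=C_2\epsilon q^s.$$

This holds at $s=0$ by Proposition 5. Linearise at $\theta^{B_s}$, and put $\tau=b(C_2^{-1}+C_2\epsilon+\pi_*)$. If $\tau$ is small, then (5), (6) and induction on $j\le b$ give

$$e_{s+j}\le CE_s,\qquad\|\Delta^{s+j}-\mathcal A^j\Delta^s\|_\infty\le C\tau E_s ,$$

with $C$ independent of $b$ and $C_2$.

Apply Proposition 4 to $v=\Pi\Delta^s$, and set $B_{s+b}=(I+S)B_s$. Then $|S|\le CE_s$ and

$$\|\theta^{s+b}-\theta^{B_{s+b}}\|_\infty\le C(q^{5b}+\tau)E_s .$$

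Choose $b$ large, then $C_2$ large, and then $\epsilon$ and $\pi_*$ small. The right side is then at most $q^bE_s=E_{s+b}$.

The norms of the successive matrices $S$ sum to $O(\epsilon)$, so the condition numbers stay below $2C_1$. Within a block, keep $B_s$ constant. The changes of true configuration after time $s$ sum to $O(\epsilon q^s)$, which gives the bound for every $s'\ge s$. ∎
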